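# A Short Proof of Consistency for the Random Forests of Denil, Matheson and de Freitas

Claude

*Autonomous unpublished manuscript*

## Abstract

Denil, Matheson and de Freitas introduced a regression forest that is consistent whenever its minimum leaf size $k_n$ satisfies $k_n\to\infty$ and $k_n/n\to0$. We give a short proof of their theorem whose only outside ingredient is the Glivenko–Cantelli theorem. Leaves shrink because one well-placed split per face is enough, and leaf averages are controlled by inserting one extra point into the sample. The proof does not need a bounded regression function. It also accounts for the effect of the leaf size constraint on the partition, which the original argument leaves out.

## 1. Introduction

A random forest predicts by averaging randomized regression trees (Breiman, 2001). Such trees are hard to analyze because their cells depend on the data. Denil et al. (2014) proposed a variant that keeps the greedy search for splits, but uses separate parts of the sample to rank splits and to fit leaves. Their main result (Theorem 5) is that this forest is consistent.

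Their proof conditions on the division of the sample and appeals to Stone's theorem. It then computes the mean of an extreme order statistic, iterates a contraction bound for the expected side length, and shows separately that the depth diverges.

In this paper we replace the last three steps by one union bound, and the first two by a triangle inequality. The triangle inequality needs a bound on leaf averages. If the partition is taken to be independent of the points that fit the leaves, as in the original proof, this bound takes one line. For the algorithm as defined, that independence fails, so we prove the bound without it in the appendix.

## 2. Related work

The closest work is the original proof, which adapts an argument for online forests (Denil et al., 2013). Later variants, such as those of Li et al. (2019) and Chen and Wang (2023), follow the same plan of expected contraction and diverging depth. We take two ideas from Denil et al.: to use nodes with a single candidate dimension, and to observe that cells of bounded depth are rarely tiny. Treating the faces of a cell one at a time is in the spirit of the analysis of $k$-d trees by Devroye et al. (1996, Chapter 20).

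Bladt and Lemvig (2026) give elementary consistency proofs for trees whose partition does not use the estimation sample. They assume a bounded conditional second moment, and their node size criterion requires $k_n$ to be at least of order $\sqrt{n\log n}$. Wager and Athey (2018) let splits use the estimation covariates, but assume balanced splits and a Lipschitz regression function. Neither work covers the theorem considered here.

Our error decomposition, and the device of exchanging a new point with a sample point, are due to Stone (1977); see also Györfi et al. (2002, Chapter 4). The reduction from forests to trees appears in Biau et al. (2008) and Denil et al. (2014). We have not seen Lemma 5 below elsewhere.

## 3. Random Forests

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^D\times\mathbb R$. Write $\mu$ for the law of $X$ and $f(x)=\mathbb E[Y\mid X=x]$.

A *box* is a product of intervals, and $\operatorname{vol}$ denotes Lebesgue measure. A tree divides the input space into boxes, called *cells*, by recursive axis-aligned splits. We write $A_n(x)$ for the leaf containing $x$. A forest averages the predictions of $M$ trees, each grown from the same data with its own randomness.

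## 4. Algorithm

We recall the algorithm of Denil et al. (2014). Its parameters are a fixed $\lambda\ge0$, a fixed integer $m\ge1$, and the minimum leaf size $k_n\ge1$.

### 4.1 Tree construction

In each tree, independent fair coins label every observation as a *structure point* or an *estimation point*. Let $N^s(B)$ and $N^e(B)$ count the two kinds in a set $B$. All other random choices at a node come from an independent *seed* attached to that node's position in the binary tree.

### 4.2 Leaf expansion

At each cell, $\min(1+\operatorname{Poisson}(\lambda),D)$ distinct candidate dimensions are chosen uniformly. In each of them, $m$ structure points drawn uniformly from the cell span a closed range. The structure points determine a finite nonempty set of candidate thresholds in this range. The draws may be with or without replacement, and may be shared between dimensions. In cells with fewer than $m$ structure points, any convention that ignores the estimation points may be used to form candidates.

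The candidates are ranked by the reduction in squared error on the structure points, with ties broken without reference to the estimation points. A split is *admissible* if both children contain at least $k_n$ estimation points. The best admissible candidate is used. If there is none, the cell is a leaf.

### 4.3 Prediction

The tree prediction $f_n(x)$ is the mean response of the estimation points in $A_n(x)$, or $0$ if there are none.

Let $H_n$ be the event that there are at least $k_n$ estimation points in all. On $H_n$, put $W_i=1/N^e(A_n(X))$ if $X_i$ is an estimation point in $A_n(X)$. In every other case put $W_i=0$. Then, on $H_n$,
$$
f_n(X)=\sum_iW_iY_i,\qquad \sum_iW_i=1,\qquad 0\le W_i\le 1/k_n .
$$

## 5. Consistency

**Definition 1.** Estimators $f_n$ are *consistent* if $\mathbb E|f_n(X)-f(X)|^2\to0$, where the expectation is over $X$, the data and all randomization.

The original theorem assumes that $X$ has a density bounded above and below. No probability density is bounded away from zero on all of $\mathbb R^D$. We therefore read these bounds on the unit cube, to which the original proof passes in its first step:

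> **(A)** Possibly after an increasing change of each coordinate, $X$ takes values in $[0,1]^D$ and has a density there between constants $c>0$ and $C<\infty$.

The description in Section 4 is preserved by such changes of coordinates, so we take the root cell to be $[0,1]^D$. We first show that leaves become small.

**Proposition 2.** *Under (A), if $k_n/n\to0$ then $\operatorname{diam}A_n(X)\to0$ in probability.*

*Proof.* Fix a point $x$, an integer $K\ge1$ and $0<\eta<\varepsilon<1/2$. Put $\delta=\eta^K$ and $b=8C/c$.

The Glivenko–Cantelli theorem says that the empirical measure of i.i.d. random vectors converges almost surely to their law, uniformly over boxes (Vapnik and Chervonenkis, 1971). Apply it with the label as an extra coordinate. It shows that the event $G_n$ on which
$$
n\mu(B)/4\le N^s(B),\,N^e(B)\le n\mu(B)\quad\text{for all boxes }B\subseteq[0,1]^D\text{ with }\operatorname{vol}(B)\ge\delta
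$$
has probability tending to one.

Take $n$ so large that $nc\delta/8\ge\max(k_n,m)$. Condition on data and labels in $G_n$, so that only the seeds are random. Suppose a cell $A$ contains a box $B$ with $\operatorname{vol}(B)=t\operatorname{vol}(A)\ge\delta$. Then $N^e(B)\ge k_n$, and the draws at $A$ satisfy
$$
\mathbb P(\text{a given draw is in }B)\le bt,\qquad
\mathbb P(\text{all $m$ are in }B)\ge\Big(\frac{N^s(B)-m}{N^s(A)}\Big)^m\ge\Big(\frac tb\Big)^m. \tag{1}
$$

Let $A^0\supset A^1\supset\cdots$ be the cells containing $x$. In each dimension, $A^j$ has two *end slabs* of relative thickness $\eta$. Call step $j$ *safe* if, in every candidate dimension, the draws avoid both end slabs.

Suppose $j<K$ and $\operatorname{vol}(A^j)\ge\eta^j$. By (1), step $j$ is unsafe with conditional probability at most $2Dmb\eta$. If it is safe, each child of each candidate contains an end slab. Every candidate is then admissible, so $A^j$ is split and $\operatorname{vol}(A^{j+1})\ge\eta^{j+1}$. Hence the first $K$ steps all occur and are safe, except with probability at most $2DmbK\eta$.

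Now suppose that $j<K$, that the earlier steps were safe, and that $A^j$ extends beyond $x_d+\varepsilon$ in dimension $d$. The slab $\{z\in A^j:x_d<z_d<x_d+\varepsilon\}$ has relative volume at least $\varepsilon$. By (1), with conditional probability at least
$$
p=\frac{e^{-\lambda}}{D}\Big(\frac\varepsilon b\Big)^m,
$$
the only candidate dimension is $d$ and all draws fall in this slab. If such a step is safe, it brings the face within $\varepsilon$ of $x$, where it stays. So the probability that $K$ safe steps occur and leave this face farther than $\varepsilon$ from $x$ is at most $(1-p)^K$.

The same holds for each of the $2D$ faces. Therefore, uniformly in $x$,
$$
\mathbb P\big(\operatorname{diam}A_n(x)>2\varepsilon\sqrt D\big)\le \mathbb P(G_n^c)+2DmbK\eta+2D(1-p)^K .
$$
Let $n\to\infty$, then $\eta\to0$, then $K\to\infty$. ∎

Next we show that leaf averages cannot give too much weight to any part of the input space.

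**Proposition 3.** *Under (A) there is a constant $\kappa=\kappa(D,c,C)$ such that, for all $n$ and all measurable $h\ge0$,*
$$
\mathbb E\sum_iW_i\,h(X_i)\le\kappa\,\mathbb E\,h(X).
$$

*Proof.* Condition on the labels, the structure points and the seeds. We may assume that $H_n$ holds, and number the estimation points $X_1,\dots,X_s$. Integrating over $X$ and using symmetry, the left side equals
$$
\int h(x)\;\mathbb E\left[\frac{s\,\mu(A_n(x))}{N^e(A_n(x))}\;\middle|\;X_s=x\right]\mu(dx). \tag{2}
$$
Lemma 5 in the appendix bounds the inner expectation by $\kappa$. ∎

These two propositions give the theorem.

**Theorem 4.** *Assume (A) and $\mathbb E[Y^2]<\infty$. If $k_n\to\infty$ and $k_n/n\to0$, then the forest is consistent, for any number of trees.*

*Proof.* By the triangle inequality, the $L^2$ error of the forest is at most that of one tree.

Off $H_n$ the tree is a single leaf. Since $H_n$ depends only on the labels, this case contributes at most $4\,\mathbb E[Y^2]\,\mathbb P(H_n^c)\to0$ to the risk. Write $\|V\|=\mathbb E[V^2\mathbf 1_{H_n}]^{1/2}$.

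Given $\varepsilon>0$, choose a continuous $g$ on the cube with $\mathbb E[(f-g)^2(X)]\le\varepsilon^2$. On $H_n$,
$$
f_n(X)-f(X)=\underbrace{\sum_iW_i\big(Y_i-f(X_i)\big)}_{T_1}+\underbrace{\sum_iW_i\,(f-g)(X_i)}_{T_2}+\underbrace{\sum_iW_i\big(g(X_i)-g(X)\big)}_{T_3}+(g-f)(X).
$$

Condition on everything except the estimation responses. The weights are then fixed, and the estimation residuals are independent and centered. With $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$, Proposition 3 gives
$$
\|T_1\|^2=\mathbb E\sum_iW_i^2\sigma^2(X_i)\le\frac{\kappa\,\mathbb E[Y^2]}{k_n}\to0 .
$$
Jensen's inequality and Proposition 3 give $\|T_2\|^2\le\kappa\varepsilon^2$. Since $g$ is bounded and uniformly continuous, Proposition 2 gives $\|T_3\|\to0$.

Thus $\limsup_n\|f_n(X)-f(X)\|\le(\sqrt\kappa+1)\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## 6. Discussion

Theorem 4 keeps the original conditions on $k_n$ and $Y$, and drops the assumption that $f$ is bounded. The proof never uses the squared error criterion, so any ranking computed from the structure points would do.

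Two steps of the original argument are handled differently here.

First, the original argument treats the drawn structure points as uniform in their cell. This is not exact, since the cell was selected using those points, and uniform marginals need not remain uniform inside a cell. The bounds in (1) hold for all large boxes at once, so we never need the law of these points.

Second, the original argument treats the partition as independent of the estimation points. Under that premise, with $q=\mu(A_n(x))$, the inner expectation in (2) is the familiar quantity
$$
\mathbb E\left[\frac{sq}{1+\operatorname{Binomial}(s-1,q)}\right]=1-(1-q)^s\le1 .
$$
Section 5 and this line would then be the entire proof.

However, admissibility depends on the estimation covariates. For partitions that depend on these covariates, small cells and large counts alone do not imply consistency. For example, let $X$ be uniform on $[0,1]$ and $Y=\mathbf 1_O(X)$, where $O$ is open and dense with measure $1/2$. Take a slowly refining partition into intervals, and move each sample point outside $O$ into a cell of its own. The cell of $X$ shrinks and its count diverges, yet the prediction at $X$ equals $1$ with probability tending to one. The only purpose of the appendix is to exclude such behavior for the present algorithm.

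## 7. Conclusion

Consistency of this forest rests on two facts. Random search ranges eventually place a split close to a given point on every side, and the leaf size constraint inflates expected leaf averages by at most a constant factor. Both have direct proofs, valid however slowly $k_n$ grows. The second holds for any tree that takes the first admissible split from a list prepared on independent data, so it may also be useful for related forests.

## A. Technical results

Fix the structure points and the seeds, and write $k=k_n$. The ranked list of candidates at a node now depends only on its position and its cell. Any finite sample of estimation covariates therefore defines a tree: at each node, take the first candidate that leaves at least $k$ sample points in each child. Write $N(B)$ for the number of sample points in $B$.

**Lemma 5.** *Assume (A). Fix $x\in[0,1]^D$ and $s\ge k$. Grow the tree on $x$ together with $s-1$ independent points of law $\mu$, and let $L$ be the leaf containing $x$. Then*
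$$
\mathbb E\big[s\,\mu(L)/N(L)\big]\le\kappa(D,c,C).
$$

The idea is to compare volumes with counts by inserting one more point. The new point may be split away from $x$, so we also follow the cells that branch off the path to $x$, with weights that discount the distant ones.

*Proof.* The *pieces* of a tree are the leaf containing $x$ and the *side pieces*, which are the children not containing $x$ of cells that contain $x$. The pieces partition the cube, and each holds at least $k$ points.

Put $|B|=s\operatorname{vol}(B)$, and let $\hat B$ be the smallest box containing $B$ and $x$. For a piece $B$ define
$$
\rho(B)=\frac{|B|}{|\hat B|+k},\qquad
u(B)=\begin{cases}\rho(B)^2/N(B)&\text{if }x\in B,\\[2pt] k\,\rho(B)^2/N(B)^2&\text{if }x\notin B.\end{cases}
$$
In both cases $u(B)\le\rho(B)^2/k$, with equality if $N(B)=k$.

Let $U_1,U_2,\dots$ be i.i.d. with law $\mu$. For $r\ge s$, grow the tree on $x,U_1,\dots,U_{r-1}$, and sum over its pieces to define
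$$
V_r=\sum_Bu(B)\,|B|,\qquad S_r=\sum_Bu(B)\,N(B).
$$
We bound each of these sums in terms of the other.

**Step 1: inserting a point.** Add $U_r$ to the sample. Let $B^+$ be the piece containing $U_r$ in the new tree, and $u^+$ its weight there. The *middle* of a box is the product of the open middle thirds of its sides. We claim that
$$
u^+\ge u(B)/9\quad\text{if $U_r$ lies in the middle of the old piece }B. \tag{3}
$$

Consider the old cells that contain both $x$ and $B$. If the decision to split or stop, including the split chosen, is unchanged at all of them, then $B^+=B$. Its count at most doubles, so $u^+\ge u(B)/4$.

Otherwise, let $A$ be the first of these cells at which the decision changes. Admissible splits remain admissible, so the new decision is a split that $U_r$ has just made admissible. The child containing $U_r$ therefore has exactly $k$ points and cannot be split again. This child is $B^+$, and $u^+=\rho(B^+)^2/k$.

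Let $d$ be the dimension of that split. Let $J$ and $J^+$ be the $d$-th sides of $B$ and $B^+$, with lengths $\ell$ and $\ell^+$. Since $A\supseteq B$ and $U_r$ is in the middle of $B$, the interval $J^+$ contains an end third of $J$. The other sides of $B^+$ are those of $A$, which contains $B$ and $x$. Hence $|B^+|\ge|B|/3$, and
$$
\frac{|\widehat{B^+}|}{|B^+|}
=1+\frac{\operatorname{dist}(x_d,J^+)}{\ell^+}
\le1+\frac{\operatorname{dist}(x_d,J)+2\ell/3}{\ell/3}
=3\Big(1+\frac{\operatorname{dist}(x_d,J)}{\ell}\Big)\le3\,\frac{|\hat B|}{|B|}.
$$
As $1/\rho(B)=|\hat B|/|B|+k/|B|$, we get $\rho(B^+)\ge\rho(B)/3$. This proves (3).

The middle of $B$ has $\mu$-measure at least $c\,3^{-D}|B|/s$. So (3) gives $\mathbb E V_r\le\gamma s\,\mathbb E u^+$, where $\gamma=3^{D+2}/c$. Since $U_1,\dots,U_r$ are exchangeable, $r\,\mathbb E u^+\le\mathbb E S_{r+1}$. As $r\ge s$,
$$
\mathbb E V_r\le\gamma\,\mathbb E S_{r+1}. \tag{4}
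$$

**Step 2: summing over pieces.** List, in order, the side pieces $B_1,B_2,\dots$ split off in one given dimension on one given side of $x$. Then $\hat B_{i+1}\subseteq\hat B_i\setminus B_i$, so the intervals $\big(|\hat B_i|-|B_i|,\,|\hat B_i|\big]$ are disjoint. Therefore
$$
\sum_i\frac{k\,|B_i|}{(|\hat B_i|+k)^2}\le\int_0^\infty\frac{k\,dt}{(t+k)^2}=1 .
$$
There are $2D$ such lists, and every side piece satisfies
$$
\big(u(B)N(B)\big)^2=u(B)|B|\cdot\frac{k\,|B|}{(|\hat B|+k)^2}.
$$
The leaf containing $x$ contributes at most $1$ to $S_r$. The Cauchy–Schwarz inequality now gives
$$
S_r\le1+\sqrt{2D\,V_r}. \tag{5}
$$

**Step 3: combining the bounds.** Let $a=\sup_{r\ge s}\mathbb E V_r$. This is finite, because $u\le1$ gives $V_r\le s$. By (4), (5) and Jensen's inequality,
$$
a\le\gamma\big(1+\sqrt{2Da}\big)\le\gamma+D\gamma^2+a/2 ,
$$
so $a\le2\gamma+2D\gamma^2$.

Finally, take $r=s$. If $|L|\le k$ then $|L|/N(L)\le1$. Otherwise $\rho(L)\ge1/2$, and $|L|/N(L)\le4V_s$. Since $s\mu(L)\le C|L|$, the lemma holds with $\kappa=C(1+8\gamma+8D\gamma^2)$. ∎
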